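# Matching Retraining under Every Label Mask: An Approximation Scheme with Optimal Black-Box Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with $K$ labels can be made to obey a constraint by masking the forbidden labels at inference time. Nishino et al. (2024) asked whether a model trained without the constraint can then match the best hypothesis for that constraint. We determine the cost of doing so under the zero-one loss, when the hypothesis class is accessed through a retraining routine and the model may lie outside the class. For every class and distribution, $K^{O(1/\sqrt\epsilon)}$ examples, steps and retraining calls produce one deterministic model that is within $\epsilon$ of the best hypothesis under each of the $2^K-1$ masks. Each call involves only $O(1/\sqrt\epsilon)$ labels. For $\epsilon\le1/24$ and $K\ge\epsilon^{-4}$, the exponent is optimal up to a constant: every black-box algorithm needs $K^{\Omega(1/\sqrt\epsilon)}$ calls, or calls with tolerance $K^{-\Omega(1/\sqrt\epsilon)}$. We also show that one model for all masks can be learned in polynomial time at every fixed accuracy if and only if retraining for a given mask can be done in such time. The upper bound extends to input-dependent constraints built from a known finite set of predicates. For cross-entropy and an explicit list of hypotheses, we give a quasi-polynomial scheme.

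## 1. Introduction

A trained model often serves many users, each of whom forbids different outputs. A shop can recommend only what it stocks, and a filter removes different categories for different audiences. The cheap solution is *inference time verification* (ITV), which trains once and predicts the highest-scoring permitted label. The expensive one is *learning time verification* (LTV), which retrains for each constraint.

Nishino et al. (2024) studied when masking preserves a model's distance from the Bayes-optimal predictor. They showed that the softmax cross-entropy loss has this property and the zero-one loss does not. Even for cross-entropy, the guarantee says little if no available hypothesis is nearly Bayes-optimal, since another hypothesis may be much better once the constraint is imposed. They left open whether ITV can recover the performance of that hypothesis, and expected this to be difficult.

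The difficulty is already present for constraints that do not depend on the input. There are $2^K-1$ of them, and each may favor a different hypothesis. General methods for serving many downstream tasks need to find a task on which the current model can be improved. Here this means searching over all masks, with a retraining problem inside each step of the search.

This paper shows that the search can be avoided. Our main finding is that, under the zero-one loss, **retraining on sets of $O(1/\sqrt\epsilon)$ labels suffices to build one model that is within $\epsilon$ of retraining on every set of labels**. The model is an ensemble, the retraining is done on reweighted and relabeled data, and the total cost is $K^{O(1/\sqrt\epsilon)}$ (Theorem 4.5). No assumption on the distribution or the hypothesis class is needed. It follows that, for masks, ITV has a polynomial-time approximation scheme exactly when LTV does (Corollary 4.6). We also treat cross-entropy when the hypotheses are listed explicitly (Theorem 4.7).

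We then prove that, for $\epsilon\le 1/24$ and $K\ge\epsilon^{-4}$, the exponent $1/\sqrt\epsilon$ is optimal among algorithms that use retraining as a black box, where cost counts both the number and the precision of the calls (Theorem 5.1). This holds even with unlimited computation and with retraining under arbitrary constraints.

## 2. Related Work

Nishino et al. (2022) introduced ITV and LTV. They showed that ITV matches LTV in the realizable case, and that a nearly optimal hypothesis can fail to do so otherwise. Nishino et al. (2024) compared masked models with the constrained Bayes predictor. Neither paper gives an algorithm that competes with the best constrained hypothesis without realizability.

Our goal is a form of omniprediction (Gopalan et al., 2022a), with one loss for each constraint. We use the outcome-indistinguishability argument of Gopalan et al. (2023) and the update rule of Hébert-Johnson et al. (2018). Applied directly, these tools and their multi-class versions (Dwork et al., 2022) need tests for every mask, and enumerating those takes time exponential in $K$. General multi-class omnipredictors are also exponential in $K$ (Hu et al., 2026). For all Lipschitz losses this is unavoidable: the optimal sample complexity is $\tilde\Theta(\epsilon^{-(K-1)})$ for fixed $K\ge4$ (Rivkin et al., 2026).

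The closest algorithmic work is that of Gopalan et al. (2024), which builds on low-degree multicalibration (Gopalan et al., 2022b). They use polynomial approximation to calibrate the probability of every label subset, in a smoothed sense, in time $K^{O(1/\epsilon)}$. They also give evidence that auditing decision calibration (Zhao et al., 2021) is intractable. Their positive result concerns Lipschitz tests. It covers neither the discontinuous choice of the best permitted label nor competition with a hypothesis class.

One-sided polynomial approximations were used for reliable learning by Kanade and Thaler (2014). Chierichetti et al. (2024) showed that choices from sets of size $\Theta(\sqrt K)$ are necessary and sufficient to approximate, to constant error, the choices of a random ranking from all sets. We only need to compete with a ranking, and for this purpose the set size turns out to be independent of $K$. Our lower bound adapts the pattern matrix method of Sherstov (2011), and its notion of tolerance follows the statistical query model of Kearns (1998).

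## 3. Preliminaries

**General notation** Let $\mathcal D$ be a distribution on $\mathcal X\times[K]$, where $K\ge2$, and let $\mathbf p(x)$ be the conditional distribution of the label. All functions are measurable. Arithmetic operations, logarithms, drawing an example and evaluating a given function each count as one step.

**Multi-class classification** A hypothesis is a score function $\mathbf h:\mathcal X\to\mathbb R^K$, and $\mathcal H$ is a nonempty class of hypotheses. At a given input, $a\succ_{\mathbf h}b$ means that $\mathbf h$ ranks $a$ above $b$, with ties broken by index. We write $a\succeq_{\mathbf h}b$ if $a\succ_{\mathbf h}b$ or $a=b$.

### 3.1. Constraints and Retraining

A *requirement function* is a map $c:\mathcal X\times[K]\to\{0,1\}$ that permits at least one label at each input. Let $\mathbf h_c(x)$ be the highest-ranked permitted label, and let $R(\mathbf h_c)=\Pr[\mathbf h_c(x)\ne y]$. A *mask* is a requirement function $c(x,y)=\mathbf 1[y\in S]$, for which we also write $\mathbf h_S$.

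Let $\mathcal G$ be a finite nonempty set of predicates $g:\mathcal X\to\{0,1\}$. The family $\mathcal C(\mathcal G)$ consists of all requirement functions of the form

$$c(x,y)=\sum_{g\in\mathcal G}\theta_{g,y}\,g(x),\qquad |\theta_{g,y}|\le1. \tag{1}$$

For $\mathcal G=\{1\}$ this is the family of all masks. If $\mathcal G$ partitions users into groups, each group may have its own mask. Rules that attach an arbitrary predicate from $\mathcal G$ to each label are also included. We put $M=K|\mathcal G|$.

**Definition 3.1.** A *call* consists of a requirement function $c$, a reward $r:\mathcal X\times[K]^2\to[0,1]$ and a tolerance $\tau>0$. Let $V_r(f)=\mathbb E_{\mathcal D}[r(x,y,f(x))]$. A *trainer* for $\mathcal H$ answers with a classifier $f$ that obeys $c$ and satisfies

$$V_r(f)\ge\sup_{\mathbf h\in\mathcal H}V_r(\mathbf h_c)-\tau .$$

It is *proper* if it returns a score function $\mathbf h\in\mathcal H$ for which $f=\mathbf h_c$ has this property.

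A call with a mask $S$ is ordinary LTV on resampled data. Draw $(x,y)\sim\mathcal D$ and a uniform $y'\in S$, and keep $(x,y')$ with probability $r(x,y,y')$. On the kept examples, a classifier $f:\mathcal X\to S$ has accuracy $V_r(f)/\rho$, where

$$\rho=\mathbb E\sum_{y'\in S}r(x,y,y')\le|S|. \tag{2}$$

Thus an agnostic learner for $\{\mathbf h_S:\mathbf h\in\mathcal H\}$ with excess error $\gamma$ achieves tolerance $\gamma\rho$. If $\rho\le\tau$, every answer achieves tolerance $\tau$. Otherwise, each kept example costs at most $|S|/\tau$ draws in expectation.

## 4. Matching Retraining with One Model

We seek a model that leaves almost nothing to be gained by retraining, whichever constraint is imposed.

**Definition 4.1.** A score function $\hat{\mathbf h}$ is *$\epsilon$-competitive* for a family $\mathcal C$ if

$$R(\hat{\mathbf h}_c)\le\inf_{\mathbf h\in\mathcal H}R(\mathbf h_c)+\epsilon\qquad\text{for every }c\in\mathcal C.$$

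We must allow $\hat{\mathbf h}\notin\mathcal H$. For example, let $\mathbf p=(\frac12,0,\frac12,0)$, and let $\mathcal H$ consist of the rankings $1\succ2\succ4\succ3$ and $2\succ1\succ3\succ4$. Each loses $1/2$ to the other under one of the masks $\{1,2\}$ and $\{3,4\}$.

Our model will be a map $\mathbf q$ from $\mathcal X$ to the probability simplex. For a function $t(x,y)$, which we call a *test*, define

$$\mathbb E_{\mathbf q}[t]=\mathbb E_x\sum_yq_y(x)t(x,y),\qquad \Delta_{\mathbf q}(t)=\mathbb E_{\mathcal D}[t]-\mathbb E_{\mathbf q}[t].$$

If labels were drawn from $\mathbf q$, then $\mathbf q$ would be optimal under every constraint. It would therefore suffice to make $\Delta_{\mathbf q}$ small for all the tests $\mathbf 1[\mathbf h_c(x)=y]$ and $\mathbf 1[\mathbf q_c(x)=y]$. As polynomials in the values of $c$, however, these tests have degree up to $K$. We bound the first from above and the second from below by polynomials whose degree does not depend on $K$.

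### 4.1. Polynomial Bounds on Masked Predictions

For an integer $d\ge1$, let $T_d$ be the Chebyshev polynomial of degree $d$. Define

$$\Phi(\xi)=\frac{1-T_d(1-2\xi)}{2d^2\xi},\qquad \psi(\xi)=\frac{\int_\xi^1\Phi^3}{\int_0^1\Phi^3},\qquad \chi(\xi)=(1-d^2\xi)\,\Phi(\xi)^3 .$$

Up to a change of variable, $\Phi$ is the classical Fejér kernel.

**Lemma 4.2.** *The functions $\Phi,\psi,\chi$ are polynomials of degree at most $3d$, with coefficients of magnitude $2^{O(d)}$ and value $1$ at $0$. On $[0,1]$:*

*(i) $0\le\Phi(\xi)\le\min\{1,\,1/(d^2\xi)\}$;*

*(ii) $\psi$ is nonnegative and nonincreasing, and $\int_0^1\psi\le3/d^2$.*

*Proof.* With $\xi=\sin^2\vartheta$,

$$\Phi(\xi)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2=1-\frac2{d^2}\sum_{j,k=0}^{d-1}\sin^2((j-k)\vartheta).$$

This gives (i) and $\Phi(0)=1$. Since $\sin^2(k\vartheta)\le k^2\xi$ and $\sum_{j,k}(j-k)^2\le d^4/6$, it also gives $\Phi(\xi)\ge1-d^2\xi/3$. Hence $\Phi(\xi)^3\ge1-d^2\xi$ on $[0,d^{-2}]$, and $\int_0^1\Phi^3\ge1/(2d^2)$. By (i),

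$$\int_0^1\xi\,\Phi(\xi)^3\,\mathrm d\xi\le\int_0^{d^{-2}}\xi\,\mathrm d\xi+\int_{d^{-2}}^\infty\frac{\mathrm d\xi}{d^6\xi^2}=\frac3{2d^4}.$$

The left side divided by $\int_0^1\Phi^3$ equals $\int_0^1\psi$, which proves (ii).

The roots of $T_d(1-2\xi)$ are positive, so its coefficients alternate in sign, and their magnitudes sum to $T_d(3)\le6^d$. The degree and coefficient bounds now follow from the definitions. □

Fix $\mathbf q$ and $c$. For a score function $\mathbf h$, let

$$\xi^{\mathbf h}(x,y)=\sum_{b\succ_{\mathbf h}y}c(x,b)\,q_b(x)$$

be the mass that our model gives to the permitted labels ranked above $y$ by $\mathbf h$. Define

$$F(x,y)=c(x,y)\,\psi(\xi^{\mathbf h}(x,y)),\qquad G(x,y)=c(x,y)\,\mathbf 1[q_y(x)\ge d^{-2}]\,\chi(\xi^{\mathbf q}(x,y)).$$

**Lemma 4.3.** *For all $\mathbf h,\mathbf q,c,x,y$, we have $F(x,y)\ge\mathbf 1[\mathbf h_c(x)=y]$ and $G(x,y)\le\mathbf 1[\mathbf q_c(x)=y]$. Moreover,*

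$$R(\mathbf q_c)-R(\mathbf h_c)\le\frac5{d^2}+\Delta_{\mathbf q}(F)-\Delta_{\mathbf q}(G). \tag{3}$$

*Proof.* Fix $x$, and let $q_{\max}$ be the largest $q_y$ among permitted labels.

We first consider $F$. It is nonnegative and equals $1$ at $y=\mathbf h_c(x)$. List the permitted labels as $y_0\succ_{\mathbf h}y_1\succ_{\mathbf h}\cdots$, and put $\xi_k=\sum_{j<k}q_{y_j}$. Since $\psi$ is nonincreasing,

$$q_{y_k}\psi(\xi_k)\le\int_{\xi_k}^{\xi_{k+1}}\psi+q_{\max}\big(\psi(\xi_k)-\psi(\xi_{k+1})\big).$$

Summing over $k$ gives

$$\sum_yq_yF(x,y)\le q_{\max}+3/d^2. \tag{4}$$

We next consider $G$. List the permitted labels in the order of $\mathbf q$ instead, and define $\xi_k$ accordingly. If $q_{\max}<d^{-2}$, then $G(x,\cdot)=0$. Otherwise $G(x,y_0)=1$. For $k\ge1$ with $q_{y_k}\ge d^{-2}$, we have $\xi_k\ge kq_{y_k}\ge d^{-2}$. Lemma 4.2(i) then gives $-(d^2\xi_k)^{-2}\le\chi(\xi_k)\le0$, so

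$$0\ge q_{y_k}G(x,y_k)\ge-\frac1{d^4k^2q_{y_k}}\ge-\frac1{d^2k^2}.$$

All other values of $G(x,\cdot)$ vanish. In both cases $G(x,y)\le\mathbf 1[\mathbf q_c(x)=y]$, and

$$\sum_yq_yG(x,y)\ge q_{\max}-2/d^2. \tag{5}$$

The pointwise bounds give $R(\mathbf q_c)-R(\mathbf h_c)\le\mathbb E_{\mathcal D}[F-G]$. Equations (4) and (5) give $\mathbb E_{\mathbf q}[F-G]\le5/d^2$. Together they prove (3). □

### 4.2. Retraining on Small Label Sets Suffices

We correct the model with the following standard update. Let $\Pi$ be the Euclidean projection onto the simplex.

**Lemma 4.4.** *Start from the uniform $\mathbf q$. Repeatedly take a test $t$ with $|t|\le1$ and $\Delta_{\mathbf q}(t)\ge\alpha>0$, and replace $\mathbf q(x)$ by $\Pi\big(\mathbf q(x)+\frac\alpha Kt(x,\cdot)\big)$. At most $K/\alpha^2$ such updates are possible.*

*Proof.* The potential $\mathbb E_x\|\mathbf p(x)-\mathbf q(x)\|_2^2$ is initially at most $1$. Projection does not increase the distance to $\mathbf p(x)$. Each update therefore lowers the potential by at least $\frac{2\alpha}K\Delta_{\mathbf q}(t)-\frac{\alpha^2}{K}\ge\frac{\alpha^2}K$. □

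**Theorem 4.5.** *Let $\epsilon,\delta\in(0,1/2)$. There is an algorithm that, for every $\mathcal H$ and $\mathcal D$, given $\mathcal G$, examples from $\mathcal D$ and any trainer for $\mathcal H$, outputs with probability at least $1-\delta$ a deterministic score function that is $\epsilon$-competitive for $\mathcal C(\mathcal G)$.*

*It uses $M^{O(1/\sqrt\epsilon)}\log(1/\delta)$ examples and steps, and $M^{O(1/\sqrt\epsilon)}$ calls. Every call has a mask with $O(1/\sqrt\epsilon)$ labels and tolerance $M^{-O(1/\sqrt\epsilon)}$. The output and the rewards can be evaluated in $M^{O(1/\sqrt\epsilon)}$ steps.*

*Proof.* Put $d=\lceil\sqrt{10/\epsilon}\,\rceil$. We first expand $F$ and $G$ in tests that do not involve $c$. We then make $\Delta_{\mathbf q}$ small for all of these tests.

*The tests.* An *index* of length $k\in\{0,\dots,3d\}$ is a tuple $I=(a,g_0,b_1,g_1,\dots,b_k,g_k)$ of labels $a,b_j$ and predicates $g_j\in\mathcal G$, with repetitions allowed. For $0\le l\le k$, set

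$$w_I(x)=g_0(x)\prod_{j=1}^kg_j(x)q_{b_j}(x),\qquad S_{I,l}=\{a,b_1,\dots,b_l\}.$$

For a classifier $f$, define the $[0,1]$-valued tests

$$t_{I,f}(x,y)=\mathbf 1[y=a]\,w_I(x)\,\mathbf 1[f(x)=a],$$

$$t'_I(x,y)=\mathbf 1[y=a]\,w_I(x)\,\mathbf 1[q_a(x)\ge d^{-2}]\prod_{j=1}^k\mathbf 1[b_j\succ_{\mathbf q}a].$$

Write $t_{I,l,\mathbf h}$ for $t_{I,f}$ with $f=\mathbf h_{S_{I,l}}$. The number $N_0$ of pairs $(I,l)$ is at most $(3d+1)^2M^{3d+1}$.

*The expansion.* Let $c$ have the form (1), and put $\theta_I=\theta_{g_0,a}\prod_{j=1}^k\theta_{g_j,b_j}\in[-1,1]$. At $y=a$,

$$\xi^{\mathbf h}=\sum_bc(x,b)q_b-\sum_bc(x,b)q_b\mathbf 1[a\succeq_{\mathbf h}b].$$

A product of these comparisons is a prediction under a small mask:

$$\prod_{j=1}^{l}\mathbf 1[a\succeq_{\mathbf h}b_j]=\mathbf 1[\mathbf h_{S_{I,l}}(x)=a].$$

Let $\psi_k$ and $\chi_k$ be the coefficients of $\psi$ and $\chi$. The binomial theorem and (1) give

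$$F=\sum_{k}\ \sum_{I\text{ of length }k}\ \sum_{l=0}^k(-1)^l\binom kl\psi_k\theta_I\,t_{I,l,\mathbf h},\qquad G=\sum_k\ \sum_{I\text{ of length }k}\chi_k\theta_I\,t'_I. \tag{6}$$

All coefficients in (6) are bounded in magnitude by a number $A=2^{O(d)}$ that depends only on $d$. Set $\alpha=\epsilon/(16AN_0)$.

*The algorithm.* Start from the uniform $\mathbf q$ and repeat the following round, with tests formed from the current $\mathbf q$.

1. For each $(I,l)$ and each sign $\sigma\in\{-1,1\}$, let $v(x,y)=\sigma w_I(x)(\mathbf 1[y=a]-q_a(x))$. Call the trainer with mask $S_{I,l}$, tolerance $\alpha$ and reward
$$r(x,y,y')=\max\{v,0\}\,\mathbf 1[y'=a]+\max\{-v,0\}\,\mathbf 1[y'\ne a].$$
Record the test $t_{I,f}$ for its answer $f$. Also record every $t'_I$.
2. Using fresh examples, estimate $\Delta_{\mathbf q}(t)$ to within $\alpha$ for every recorded test.
3. If some estimate exceeds $2\alpha$ in magnitude, apply the update of Lemma 4.4 with that test multiplied by the sign of its estimate. Otherwise output $\mathbf q$.

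*Correctness.* Suppose that all estimates are accurate. By Lemma 4.4, there are at most $K/\alpha^2+1$ rounds. At termination, every recorded test satisfies $|\Delta_{\mathbf q}(t)|\le3\alpha$. The rewards in step 1 satisfy

$$V_r(f)=\sigma\Delta_{\mathbf q}(t_{I,f})+\mathbb E\max\{-v,0\},$$

and the last term does not depend on $f$. The trainer's guarantee for the two signs therefore gives

$$|\Delta_{\mathbf q}(t_{I,l,\mathbf h})|\le4\alpha\qquad\text{for all }I,\ l\text{ and }\mathbf h\in\mathcal H. \tag{7}$$

By (6), both $|\Delta_{\mathbf q}(F)|$ and $|\Delta_{\mathbf q}(G)|$ are at most $4\alpha AN_0=\epsilon/4$, for all $c\in\mathcal C(\mathcal G)$ and $\mathbf h\in\mathcal H$. Since $5/d^2\le\epsilon/2$, inequality (3) shows that $\mathbf q$ is $\epsilon$-competitive.

*Cost.* Both $N_0$ and $1/\alpha$ are $M^{O(d)}$. By Hoeffding's inequality and a union bound, $O(\alpha^{-2}\log(KN_0/(\alpha\delta)))$ examples per round make all estimates accurate with probability at least $1-\delta$. To evaluate $\mathbf q(x)$, replay the updates in order. Each needs only the previous vector, at most $3d+1$ predicates and at most one returned classifier. □

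For masks, the learner behind the trainer needs only an accuracy that is independent of $K$. This yields an equivalence.

Consider a family of classes indexed by $K$ and the input length. By an *approximation scheme* we mean a distribution-free, possibly improper learner that, for each fixed excess error, succeeds with probability at least $1-\delta$ in time polynomial in $K$, the input length and $1/\delta$. Its output must be evaluable in such time as well.

**Corollary 4.6.** *Under the zero-one loss, the following are equivalent:*

*(i) there is an approximation scheme that, given a mask $S$, competes with $\{\mathbf h_S:\mathbf h\in\mathcal H\}$ using a classifier with values in $S$;*

*(ii) there is an approximation scheme that, given no mask, outputs a score function that is competitive for all masks.*

*Proof.* Masking the output of (ii) gives (i).

Conversely, run the algorithm above with $\mathcal G=\{1\}$ and accuracy $\epsilon/2$. Answer each call by the resampling procedure of Section 3.1, using the learner in (i) with excess error $\gamma$. Limit the number of draws to a polynomial that suffices with high probability whenever $\rho>\alpha$, and answer arbitrarily if too few examples are kept. Choose the failure probabilities so that, by a union bound, every call is answered with tolerance $\alpha+\gamma\rho$.

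For a call with index $I$, we have $\rho\le(3d+1)\omega_I$, where

$$\omega_I=\mathbb E\big[w_I(x)(\mathbf 1[y=a]+q_a(x))\big].$$

Thus (7) holds with the extra term $\gamma(3d+1)\omega_I$. Since $\mathcal G=\{1\}$ and $\sum_bq_b=1$, the numbers $\omega_I$ sum to $2$ over the indices of each length. By (6), the bound on $|\Delta_{\mathbf q}(F)|$ grows by at most $2A(3d+1)^3\gamma$. This is at most $\epsilon/2$ for some $\gamma>0$ depending only on $\epsilon$. □

### 4.3. Extension to the Cross-Entropy Loss

For cross-entropy we also allow soft constraints, namely functions $c$ of the form (1) with values in $[0,1]$. Define

$$\mathcal L_c(\mathbf h;x,y)=-c(x,y)\ln\frac{c(x,y)e^{h_y(x)}}{\sum_bc(x,b)e^{h_b(x)}},$$

with value $0$ when $c(x,y)=0$. For a requirement function this is the masked softmax loss, omitting a charge for forbidden true labels that is the same for all hypotheses. For weights depending only on $y$, it is proportional to the loss after logit adjustment under the corresponding label shift.

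**Theorem 4.7.** *Let $\mathcal H$ be an explicit list of $N$ hypotheses, with no bound on their scores, and let $\epsilon,\delta\in(0,1/2)$. There is an algorithm that uses*

$$N\cdot M^{O\left(\sqrt{\ln(K/\epsilon)/\epsilon}\right)}\log(N/\delta)$$

*examples and steps and, with probability at least $1-\delta$, outputs $\hat{\mathbf h}$ such that $\mathbb E\,\mathcal L_c(\hat{\mathbf h})\le\min_{\mathbf h\in\mathcal H}\mathbb E\,\mathcal L_c(\mathbf h)+\epsilon$ for every such $c$.*

*Proof.* Put $\lambda=(\epsilon/(10K))^2$, $B=\ln(K/\lambda^2)$ and $d=\lceil\sqrt{3B/\epsilon}\,\rceil$. Then $1\le B\le5\ln(10K/\epsilon)$ and $3\lambda B\le\epsilon/3$. Given $\mathbf q$, let $\tilde q_y=(1-\lambda)q_y+\lambda/K$ and $\hat h_y=\ln\tilde q_y$.

Fix $\mathbf h$, $c$ and $x$, and write $c_y=c(x,y)$ and $u_y=h_y-\hat h_y$. Let $\phi(y,b)$ be $u_y-u_b$ clipped to $[-B,B]$, so that $\phi(y,b)=-\phi(b,y)$. Define

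$$Q=\sum_bc_b\tilde q_b,\qquad U_y=\sum_bc_b\tilde q_b\,\phi(y,b),\qquad F(x,y)=c_y\big(P(Q)U_y+B\Phi(Q)\big),$$

where $P$ is the polynomial $P(\xi)=(1-\Phi(\xi))/\xi$.

We first bound the loss difference by $F$. If $c_y>0$, then $\mathcal L_c(\hat{\mathbf h})-\mathcal L_c(\mathbf h)=-c_y\ln Z$, where

$$Z=\frac1Q\sum_bc_b\tilde q_be^{u_b-u_y}\ge\frac{c_y\lambda}K.$$

Since $e^{-\phi(y,b)}\le e^{u_b-u_y}+e^{-B}$, Jensen's inequality gives $e^{-U_y/Q}\le Z+e^{-B}$. Hence

$$-c_y\ln Z\le\frac{c_yU_y}Q+\frac{c_ye^{-B}}Z\le\frac{c_yU_y}Q+\lambda\le F(x,y)+\lambda.$$

The last step uses $|U_y|\le BQ$, which also shows that $|F|\le B$. If $c_y=0$, both the loss difference and $F$ vanish.

Antisymmetry of $\phi$ gives $\sum_yc_y\tilde q_yU_y=0$. Therefore $\sum_y\tilde q_yF(x,y)=BQ\,\Phi(Q)\le B/d^2$. Since $\|\mathbf q-\tilde{\mathbf q}\|_1\le2\lambda$,

$$\mathbb E\,\mathcal L_c(\hat{\mathbf h})-\mathbb E\,\mathcal L_c(\mathbf h)\le\lambda+2\lambda B+\frac B{d^2}+\Delta_{\mathbf q}(F)\le\frac{2\epsilon}3+\Delta_{\mathbf q}(F).$$

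Now form the weights $w_I$ from $\tilde{\mathbf q}$. Expanding as in (6) writes $F$ as a combination of $M^{O(d)}$ tests of the forms $\mathbf 1[y=a]w_I(x)$ and $\mathbf 1[y=a]w_I(x)\phi(a,b_1)/B$, with coefficients of magnitude at most $B\,2^{O(d)}$. These tests lie in $[-1,1]$ and do not involve $c$.

In each round, list them for all $\mathbf h\in\mathcal H$ and run steps 2 and 3 of the previous algorithm. Since $B/\epsilon\le d^2$, a threshold $\alpha=M^{-O(d)}$ ensures $|\Delta_{\mathbf q}(F)|\le\epsilon/3$ at termination. The cost is bounded as before. □

## 5. Lower Bounds on the Cost

We now show that the exponent in Theorem 4.5 is optimal for black-box algorithms. The lower bound lets them call the trainer with any requirement function and inspect the whole score function that it returns.

**Theorem 5.1.** *Let $0<\epsilon\le1/24$ and $K\ge\epsilon^{-4}$. Consider a randomized algorithm with unlimited computation that accesses $\mathcal H$ only through a trainer. Suppose that it always draws at most $n_0$ examples and makes at most $T$ calls, each with tolerance at least $\tau>0$, where $n_0,T,\tau$ do not depend on $\mathcal X$.*

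*Suppose also that its output is $\epsilon$-competitive for all masks with probability at least $2/3$, for every finite $\mathcal X$, every $\mathcal H$ with $|\mathcal H|\le2^K$, every $\mathcal D$ and every proper trainer. Then*

$$T/\tau^2\ge K^{1/(30\sqrt\epsilon)}.$$

*Proof.* We hide a hypothesis that is good under a secret mask, and show that the trainer can avoid returning it. Put

$$m=\Big\lfloor\frac1{12\epsilon}\Big\rfloor-1,\qquad n=\Big\lfloor\frac{K-2}{2m}\Big\rfloor,\qquad d=\big\lceil\sqrt{m/6}\,\big\rceil,\qquad\beta=\frac1{2m+2}.$$

The assumptions give $m\ge1/(36\epsilon)$, $\beta\ge6\epsilon$ and $n/m\ge K/(4m^2)\ge36\sqrt K$.

Every polynomial that approximates the OR of $m$ bits within $1/3$ on $\{0,1\}^m$ has degree at least $\sqrt{m/6}$ (Nisan and Szegedy, 1994). Apply linear programming duality to the complementary function $\mathbf 1[z=0]$. This gives $\mu:\{0,1\}^m\to\mathbb R$ such that

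$$\sum_z|\mu(z)|=1,\qquad\mu(0)\ge\tfrac13,\qquad\sum_z\mu(z)P(z)=0\ \text{ whenever }\deg P<d. \tag{8}$$

In particular, $\sum_z\mu(z)=0$.

*The distribution.* The labels are $+$, $-$ and the triples in $[m]\times[n]\times\{0,1\}$, together with unused labels to make $K$ in total. An input is a uniformly random pair $x=(u,\ell)\in[n]^m\times[L]$, where $L$ will be large.

Let $\bar{\mathbf p}(x)$ be uniform on the $2m+2$ labels $+$, $-$ and $(j,u_j,b)$, where $j\in[m]$ and $b\in\{0,1\}$. Independently for each input, draw a hidden string $z(x)$ from the distribution $|\mu|$. The label distribution $\mathbf p(x)$ agrees with $\bar{\mathbf p}(x)$, except that

$$p_\pm(x)=\beta\big(1\pm\operatorname{sign}\mu(z(x))\big).$$

Its average over $z(x)$ is $\bar{\mathbf p}(x)$.

*The class.* For $v\in\{0,1\}^m$, let $\pi(u,v)$ be the ranking that lists $(1,u_1,v_1),\dots,(m,u_m,v_m)$, then $+$, and then the remaining labels in a fixed order. For a matrix $w\in\{0,1\}^{m\times n}$, write $w_u=(w_{1,u_1},\dots,w_{m,u_m})$. Draw a secret $s\in\{0,1\}^{m\times n}$ uniformly and independently. The class $\mathcal H$ consists of

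$$\mathbf h^w(x)=\pi(u,w_u)\ \text{ for all }w,\qquad\text{and}\qquad\mathbf h^\star(x)=\pi(u,s_u\oplus z(x)).$$

It has at most $2^{mn}+1\le2^K$ members. The secret mask is

$$S=\{+\}\cup\{(j,i,1-s_{j,i}):j\in[m],\,i\in[n]\}.$$

*The blind run.* Let $\bar V_r$ be $V_r$ computed with $\bar{\mathbf p}$ in place of $\mathbf p$. The *blind answer* to a call is the first $\mathbf h^w$ that maximizes $\bar V_r(\mathbf h^w_c)$. It depends on neither $s$ nor $z$. Our trainer gives the blind answer whenever it is valid, and a true maximizer otherwise.

Consider the run in which every call receives the blind answer. Its calls and its output $\hat{\mathbf h}$ are functions of $\mathcal T$, the algorithm's coins together with $n_0$ examples drawn in advance. Since $\mathcal D$ does not involve $s$, the secret is uniform given $\mathcal T$. Given $(\mathcal T,s)$, the strings $z(x)$ at unsampled inputs remain independent with distribution $|\mu|$.

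We track $V_r(\mathbf h_c)$ for every call in this run and every $\mathbf h\in\mathcal H$, as well as the accuracies of $\hat{\mathbf h}_S$ and $\mathbf h^\star_S$. Each of these at most $T2^K+2$ quantities has the form $|\mathcal X|^{-1}\sum_x\varphi_x(z(x))$, where the $[0,1]$-valued functions $\varphi_x$ are determined by $(\mathcal T,s)$. Define its *ideal value* by replacing each term with $\mathbb E_{z\sim|\mu|}\varphi_x(z)$.

The sampled inputs contribute at most $n_0/|\mathcal X|$ to the deviation from the ideal value. Hoeffding's inequality controls the other inputs. For large enough $L$, with probability at least $9/10$, all tracked quantities are therefore within $\eta=\min\{\tau/4,\epsilon/3\}$ of their ideal values. Call this event $\mathcal E$.

*The blind run fails on $\mathcal E$.* The ideal accuracy of $\hat{\mathbf h}_S$ is at most $\beta$, because every entry of $\bar{\mathbf p}(x)$ is at most $\beta$.

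The $j$th label listed by $\mathbf h^\star(x)$, for $j\le m$, belongs to $S$ exactly when $z_j(x)=1$. Thus $\mathbf h^\star_S$ predicts a label of probability $\beta$ if $z(x)\ne0$. If $z(x)=0$, it predicts $+$, which then has probability $2\beta$. Its ideal accuracy is $\beta(1+\mu(0))\ge\beta+2\epsilon$. On $\mathcal E$,

$$R(\hat{\mathbf h}_S)-R(\mathbf h^\star_S)\ge2\epsilon-2\eta>\epsilon. \tag{9}$$

*Blind answers are usually valid.* Fix $\mathcal T$ and one call of the blind run, with requirement function $c$ and reward $r$. Let $y'(x,v)$ be the first label of $\pi(u,v)$ that $c$ permits at $x$. Define

$$\kappa_u(v)=\beta\,\mathbb E_\ell\big[r(x,+,y'(x,v))-r(x,-,y'(x,v))\big],\qquad\Gamma_u(v)=\sum_z\mu(z)\kappa_u(v\oplus z).$$

Splitting $\mathbf p$ into $\bar{\mathbf p}$ and $\mathbf p-\bar{\mathbf p}$ shows that the ideal value of $V_r(\mathbf h^\star_c)$ is

$$\sum_z|\mu(z)|\,\bar V_r(\mathbf h_c^{s\oplus z})+\Gamma(s),\qquad\text{where }\Gamma(s)=\mathbb E_u\,\Gamma_u(s_u).$$

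Here $s\oplus z$ is $s$ with row $j$ flipped whenever $z_j=1$. The first term is at most $\max_w\bar V_r(\mathbf h^w_c)$, and the ideal value of each $V_r(\mathbf h^w_c)$ is $\bar V_r(\mathbf h^w_c)$. Since $2\eta\le\tau/2$, the blind answer is valid on $\mathcal E$ whenever $\Gamma(s)\le\tau/2$.

By (8), $|\Gamma_u|\le1$, and the Fourier expansion of $\Gamma_u$ has no character of degree below $d$. If $u$ and $u'$ agree in fewer than $d$ positions, then $\Gamma_u(s_u)$ and $\Gamma_{u'}(s_{u'})$ share fewer than $d$ bits of $s$. They have no character in common and are orthogonal. Consequently,

$$\mathbb E_s\,\Gamma(s)^2\le\Pr_{u,u'}[u\text{ and }u'\text{ agree in at least }d\text{ positions}]\le\binom md n^{-d}\le(m/n)^d.$$

By Markov's inequality and a union bound, the probability that some call has $\Gamma(s)>\tau/2$ is at most $4T(m/n)^d/\tau^2$.

*Conclusion.* Suppose this bound is at most $1/2$. With probability at least $2/5$, the event $\mathcal E$ holds and all blind answers are valid. The actual run then coincides with the blind run, and fails by (9). Some fixed $(s,z)$ therefore makes the algorithm fail with probability at least $2/5>1/3$, a contradiction. Hence

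$$T/\tau^2>\tfrac18(n/m)^d\ge K^{d/2}\ge K^{1/(30\sqrt\epsilon)},$$

where the last step uses $d\ge1/\sqrt{216\,\epsilon}$. □

### 5.1. Explicitly Given Hypotheses

Theorem 5.1 uses the black-box restriction. A short reduction indicates that a fully polynomial algorithm should not be expected without it either. The idea of encoding literals by available actions is due to Kanade and Steinke (2014).

**Proposition 5.2.** *Suppose that, given two hypotheses with affine scores on $\{0,1\}^n$ and examples from any distribution, one can learn an efficiently evaluable score function that is $\epsilon$-competitive for all masks, in time polynomial in $n$, $K$ and $1/\epsilon$. Then conjunctions are agnostically learnable in polynomial time.*

*Proof.* Let $(x,\sigma)$ be an example with a binary label $\sigma\in\{+,-\}$. Use as labels $+$, $-$ and the $2n$ literals. Set $y=\sigma$ with probability $1/(n+1)$, and otherwise let $y$ be uniform among the $n$ literals that are false at $x$. The hypothesis $\mathbf h^\pm$ gives score $2$ to false literals, score $1$ to the label $\pm$, and score $0$ to all other labels. Given an $\epsilon$-competitive $\hat{\mathbf h}$, let $f(x)$ be whichever of $+$ and $-$ it ranks higher.

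For a conjunction $J$, consider the mask consisting of $+$, $-$ and the literals of $J$. Where $J$ is false, both hypotheses predict a label of maximal probability. Where $J$ is true, $\mathbf h^\pm$ predicts $\pm$, while $\hat{\mathbf h}$ predicts $f(x)$ or a label of probability zero. Therefore

$$\Pr[J(x),\,f(x)\ne\sigma]\le\min_{b\in\{+,-\}}\Pr[J(x),\,\sigma\ne b]+(n+1)\epsilon.$$

Any conjunction is constant on each cell of a partition of the cube into at most $n+1$ subcubes. Summing over the cells shows that the error of $f$ exceeds that of the conjunction by at most $(n+1)^2\epsilon$. □

Such a learner would in turn give a polynomial-time PAC learner for DNF formulas (Kearns et al., 1994).

## 6. Discussion

**Relation to the preservation of relative error** Nishino et al. (2024) show that a model with zero relative error under the zero-one loss can become poor after masking. Theorem 4.5 is consistent with this, because our algorithm also trains the lower part of the ranking. Subtracting the constrained Bayes error in Definition 4.1 restates the guarantee in their terms: under every constraint in the family, the model's relative error is within $\epsilon$ of the smallest one attained in $\mathcal H$. This answers their question positively for these families, provided that the model may leave $\mathcal H$.

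**Why the exponent does not depend on $K$** Identifying the first permitted label of an arbitrary ranking may require inspecting the whole mask. The test $F$ does not identify it. Instead, it credits the competing hypothesis with an initial segment of permitted labels whose mass under $\mathbf q$ is about $d^{-2}$. Once the model passes the tests, the extra credit is worth only $O(d^{-2})$ on real data. Theorem 5.1 shows that an advantage of this order can be hidden from black-box algorithms of cost $K^{o(d)}$.

**Limitations** The degree of the polynomial running time is large, and we do not claim that the algorithm is practical. The predicates $\mathcal G$ must be known during training, although the constraint need not be. The exponent is proved optimal only for the zero-one loss in the black-box model, where precision is part of the cost. We have not determined the optimal exponent for explicitly given hypotheses or for cross-entropy.

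## 7. Conclusion

Under the zero-one loss, one model can match retraining to within $\epsilon$ under every label mask, for any hypothesis class and without realizability. For $\epsilon\le1/24$ and $K\ge\epsilon^{-4}$, the cost of building it from a black-box trainer is $K^{\Theta(1/\sqrt\epsilon)}$. At any fixed accuracy, postponing the choice among exponentially many masks until inference time therefore has only polynomial overhead.
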